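# Tail Error in Federated Learning: Calibration and an Optimal Local Reduction to Average-Loss Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superquantile federated learning minimizes the upper tail of a surrogate loss across devices, and is judged by the upper tail of the misclassification error. We determine when the first controls the second. For unrestricted models and any conformity level $\theta<1$, a convex surrogate has a consistent randomized decoder if and only if its Bayes risk is an increasing affine function of the Bayes error. Cross-entropy fails this test, and we find its exact worst case for $\theta\le 1/2$.

We then show how to reach the optimal tail by ordinary average-loss training. For any convex class of randomized classifiers, or any convex loss with values in $[0,1]$, we obtain an $\varepsilon$-optimal superquantile from $O((1+\log(1/\theta))/\varepsilon)$ sufficiently accurate training runs. Methods that only reweight devices and average the resulting models need order $\log(1/\theta)/\varepsilon^2$ runs. For $\theta\le1/4$, our bound is optimal up to a constant among local reductions, in which devices use the model only on their own examples and the server broadcasts a sublinear number of bits.

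## 1 Introduction

A federated model serves many devices whose data distributions differ. Federated averaging, or FedAvg (McMahan et al., 2017), minimizes their average loss and may serve a minority badly. The $\Delta$-FL framework of Laguel, Pillutla, Malick and Harchaoui (2020) instead minimizes a superquantile: the mean loss on the worst $\theta$-fraction of devices.

That framework leaves two questions open. First, it trains with the logistic loss but measures success by misclassification error. For averages, classification calibration justifies this substitution (Bartlett et al., 2006). Does it remain valid for tails?

Second, its practical algorithm alternates device filtering with FedAvg. Its convergence proof concerns a different scheme, whose subproblems are not averages of per-example losses. How many runs of average-loss training does it take to optimize the tail?

**Contributions.**

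(a) *Calibration.* For unrestricted models, we characterize the convex surrogates that are consistent for the tail error (Theorem 2). For $\theta\le1/2$, we give the exact worst-case error of every such model trained with a convex surrogate (Proposition 3). With cross-entropy and 62 classes, $\Delta$-FL can have tail error near 100% on a population where FedAvg has error at most 10% on every device (Theorem 4).

(b) *Optimization algorithm.* We reduce superquantile minimization to $O((1+\log(1/\theta))/\varepsilon)$ average-loss problems (Theorem 5). This holds for bounded convex losses and for convex classes of randomized classifiers. It needs no smoothness, Lipschitz constant or bound on the dimension. For unrestricted classifiers, each run can be cross-entropy training with label smoothing (Corollary 6).

(c) *Lower bounds.* For $\theta\le1/4$, every local reduction with a sublinear broadcast needs $\Omega(\log(1/\theta)/\varepsilon)$ runs, whatever losses it uses (Theorem 8). Reweighting and averaging alone need $\Omega(\log(1/\theta)/\varepsilon^2)$ runs (Proposition 9).

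**Outline.** Section 2 fixes the setting and Section 3 treats calibration. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 the related work. Proofs are in the appendices.

## 2 Problem Setting

A *population* consists of $N$ devices with data distributions $q_k$ and weights $\alpha_k>0$ that sum to one. For $\pi$ in the probability simplex, let $p_\pi=\sum_k\pi_kq_k$. Logarithms are natural unless a base is shown.

**Conformity and Superquantile.** For $\theta\in(0,1]$ and $v\in\mathbb R^N$, define
$$\mathcal P_\theta=\Big\{\pi\ge0:\ \sum_k\pi_k=1,\ \pi_k\le\alpha_k/\theta\Big\},\qquad S_\theta(v)=\max_{\pi\in\mathcal P_\theta}\langle\pi,v\rangle .$$
The set $\mathcal P_\theta$ indexes the mixtures of conformity at least $\theta$, and $S_\theta$ is the superquantile (Rockafellar and Uryasev, 2000). The level $\theta=1$ gives the FedAvg objective.

**Tail Error.** Inputs lie in a countably infinite set $\mathcal X$ and labels in $[K]$, with $K\ge2$. A randomized classifier $h$ maps each input to a probability vector on $[K]$. Its errors are
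$$E(h;q)=\mathbb E_q[1-h_y(x)],\qquad E_k(h)=E(h;q_k),\qquad E_\theta(h)=S_\theta\big((E_k(h))_k\big).$$
Let $E_\theta^\star$ be the infimum of $E_\theta$ over all randomized classifiers.

**Surrogates.** A *convex surrogate* is a function $\ell:\mathcal U\times[K]\to[0,\infty)$ that is convex on a convex set $\mathcal U$ of scores. A *decoder* $d$ maps scores to probability vectors on $[K]$. For a model $g:\mathcal X\to\mathcal U$, put $F(g;q)=\mathbb E_q\,\ell(g(x),y)$, and define $F_k$ and $F_\theta$ as above. Let $F_\theta^\star$ be the infimum over all $g$. A *$\delta$-minimizer* is a model within $\delta$ of the infimum.

The Bayes risk and Bayes error of $q$ are
$$H(q)=\inf_gF(g;q),\qquad \operatorname{err}(q)=\inf_hE(h;q).$$
They are averages over $x$ of $H(p)=\inf_u\sum_yp_y\ell(u,y)$ and $\operatorname{err}(p)=1-\max_yp_y$, evaluated at $p=q(\cdot\mid x)$.

## 3 Calibration of the $\Delta$-FL Framework

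In this section the distributions are known and all models are allowed, so any failure is due to the objective.

**Definition 1.** The pair $(\ell,d)$ is *consistent at level $\theta$* if, on every population, $F_\theta(g_n)\to F^\star_\theta$ implies $E_\theta(d\circ g_n)\to E_\theta^\star$.

At $\theta=1$ this is the usual notion, and cross-entropy satisfies it. Below $\theta=1$ the requirement is much stricter.

**Theorem 2.** *Fix $\theta\in(0,1)$. A convex surrogate has a decoder that is consistent at level $\theta$ if and only if there are $b\in\mathbb R$ and $c>0$ such that*
$$H(p)=b+c\,(1-\max_yp_y)\quad\text{for all probability vectors }p. \tag{1}$$
*In that case, one decoder satisfies $E_\theta(d\circ g)-E_\theta^\star\le (F_\theta(g)-F_\theta^\star)/c$ for every level, population and model.*

The binary hinge loss and the multiclass loss of Fathony et al. (2016) satisfy (1). Cross-entropy and the square loss do not, since their Bayes risks are strictly concave.

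To quantify the failure, define
$$A(t)=\sup\{E(d\circ g;q):F(g;q)\le t\},\qquad B(e)=\sup\{H(q):\operatorname{err}(q)\le e\}.$$
Both suprema range over single distributions $q$, and the first also over models $g$.

**Proposition 3.** *Fix a convex surrogate, a decoder, $e\ge0$ and $\delta>0$. If $E_\theta^\star\le e$, then every $\delta$-minimizer $g$ of $F_\theta$ satisfies*
$$E_\theta(d\circ g)\le A\big(B(e)+\delta\big).$$
*For $\theta\le1/2$, the right side is the supremum of the left side over all such populations and models.*

Now take cross-entropy on logits, with the argmax decoder. For $0\le e\le1-1/K$, let
$$\varphi(e)=-e\log_2e-(1-e)\log_2(1-e)+e\log_2(K-1).$$
We say that a statement holds for *accurate minimizers* if it holds for all $\delta$-minimizers, for some $\delta>0$ depending on the population.

**Theorem 4.** *Consider cross-entropy with argmax decoding.*

*(a) Every $\delta$-minimizer of $F_\theta$ has tail error at most $\varphi(E_\theta^\star)+\delta/\log2$.*

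*For the next two parts, let $\theta\le1/2$ and $0<e\le1-1/K$.*

*(b) For each $v<\min\{1,\varphi(e)\}$, there is a population on which accurate minimizers of $F_\theta$ have $E_\theta\ge v$, while accurate minimizers of the FedAvg objective have error at most $e$ on every device.*

*(c) There is a population with $E_\theta^\star\le e$ on which, for every training level $\theta'\in(0,1]$, accurate minimizers of $F_{\theta'}$ have*
$$E_\theta\ge\tfrac18\min\{e/\theta,\ \varphi(e),\ 1\}.$$

Part (c) is tight up to the factor 8. As the training accuracy improves, level $\theta$ guarantees $\varphi(e)$ by (a). FedAvg guarantees $e/\theta$, because its mean error tends to a value at most $e$.

**Illustration.** The character recognition task of Laguel et al. has $K=62$, for which $\varphi(0.1)\approx1.06$. Part (b) therefore gives the gap between 10% and nearly 100% announced above. This is a worst case and does not contradict their experiments.

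In the construction, a majority of devices disagree slightly among themselves, which costs much cross-entropy but little error. A minority suffers narrow mistakes, each costing about one bit. All devices end up with the same loss, so a filter based on the loss cannot identify the minority. Each device has deterministic labels, so subtracting its own best achievable loss changes nothing.

## 4 Algorithms and Convergence

We now let the quantity of interest drive the device weights, and use a curved loss to keep successive models close. We cover two cases. In each, $m_k$ is the quantity whose tail we want to minimize and $s_k$ supplies curvature.

- **Bounded convex loss.** The set $\mathcal W$ is convex and $f(\cdot\,;\xi):\mathcal W\to[0,1]$ is convex, on any data space. Put $m_k(w)=\mathbb E_{q_k}f(w;\xi)$ and $s_k(w)=\mathbb E_{q_k}f(w;\xi)^2$.
- **Classification.** The set $\mathcal W$ is a convex class of randomized classifiers, such as all classifiers or all ensembles of a base class. Put $m_k(h)=E_k(h)$ and $s_k(h)=\mathbb E_{q_k}\|h(x)\|_2^2$.

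Write $m(w),s(w)\in[0,1]^N$ for the corresponding vectors.

**Meta-Algorithm.** The method accepts any closed convex set $\mathcal P$ of mixture weights that contains $\alpha$. Let $S_{\mathcal P}(v)=\max_{\pi\in\mathcal P}\langle\pi,v\rangle$.

> **Algorithm 1.** Set $m_0=s_0=M_0=\Pi_0=0\in\mathbb R^N$. For $t=1,\dots,T$:
>
> 1. *Score the devices:* $y_t=M_{t-1}+m_{t-1}-\frac12s_{t-1}$.
> 2. *Filter softly:* $\pi_t=\arg\max_{\pi\in\mathcal P}\{\langle\pi,y_t\rangle-44\,\mathrm{KL}(\pi\|\alpha)\}$ and $\Pi_t=\Pi_{t-1}+\pi_t$.
> 3. *Train:* find a $\delta$-minimizer $w_t\in\mathcal W$ of
> $$J_t(w)=\langle\Pi_t,m(w)\rangle+\tfrac12\langle\pi_t,s(w)\rangle .$$
> 4. *Evaluate locally:* $m_t=m(w_t)$, $s_t=s(w_t)$ and $M_t=M_{t-1}+m_t$.
>
> Return $\bar w=\frac1T\sum_tw_t$.

Each $J_t$ is a weighted sum of convex per-example losses, which is the kind of objective FedAvg is designed for. In the classification case it is, up to a constant, the least-squares objective
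$$\tfrac12\sum_k\pi_{t,k}\,\mathbb E_{q_k}\Big\|h(x)-\frac{\Pi_{t,k}}{\pi_{t,k}}\mathbf e_y\Big\|_2^2 ,$$
where $\mathbf e_y$ is the one-hot label.

**Theorem 5.** *In either case, let $D=\max_{\pi\in\mathcal P}\mathrm{KL}(\pi\|\alpha)$. Then*
$$S_{\mathcal P}(m(\bar w))-\inf_{w\in\mathcal W}S_{\mathcal P}(m(w))\le\frac{44D+2}{T}+2\delta .$$
*For the superquantile, $\mathcal P=\mathcal P_\theta$ and $D\le\log(1/\theta)$.*

With uniform $\alpha$ and $\mathcal P$ the whole simplex, the worst-device objective thus takes $O(\log N/\varepsilon)$ runs. The tolerance $\delta$ refers to the unnormalized objective $J_t$, whose weights have total mass of order $t$.

**Practical Implementation.** For unrestricted classifiers, step 3 can use cross-entropy. Let $q_k^{\rm unif}$ be $q_k$ with its label replaced by an independent uniform label. Given $\kappa>0$, define
$$\mu_t\ \propto\ \sum_k\Big(\frac{\Pi_{t,k}}{\kappa}\,q_k+\pi_{t,k}\,q_k^{\rm unif}\Big).$$
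Training on $\mu_t$ gives each device a weight and its own amount of label smoothing. Let $\widehat P_t(x)$ be the fitted class probabilities. Set $w_t(x)=\operatorname{proj}(\kappa\widehat P_t(x))$, where proj is the Euclidean projection onto the simplex.

**Corollary 6.** *Let $0<\varepsilon\le1$, $T=\lceil(88\log(1/\theta)+4)/\varepsilon\rceil$ and $\kappa=4T/\varepsilon$. Suppose each $\widehat P_t$ has cross-entropy on $\mu_t$ within $\varepsilon^3/(128T^2)$ of the Bayes risk. Then Algorithm 1 with $\mathcal P=\mathcal P_\theta$ returns a randomized classifier with $E_\theta(\bar w)\le E_\theta^\star+\varepsilon$.*

**Secure Aggregation.** For $\mathcal P_\theta$, the optimality conditions of step 2 give
$$\pi_{t,k}=\alpha_k\min\big\{1/\theta,\ e^{(y_{t,k}-\eta_t)/44}\big\},$$
where $\eta_t\in[-1,T]$ makes the weights sum to one. The threshold $\eta_t$ plays the role of the quantile in $\Delta$-FL. It can be found by bisection using secure sums, so no device has to send its individual loss.

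Rounding the thresholds to within $\tau\le1$ changes each $J_t$ by $O(T\tau)$ uniformly, which is absorbed into $\delta$. Apart from the training runs, the server therefore broadcasts only $O(T\log(T/\varepsilon))$ bits.

## 5 Lower Bounds

A lower bound must prevent the server from collecting all the data and announcing the answer. The following model does so while leaving the losses arbitrary. Labels are binary, the model class is unrestricted, each $q_k$ is uniform on finitely many examples, and $\alpha_k$ is proportional to their number.

**Definition 7.** A *local reduction* with $T$ runs and $b(N)$ bits is a randomized procedure of the following form.

1. The server broadcasts $b(N)$ bits, which may depend on the whole population and on all random coins.
2. In each run, every device attaches to each of its examples a loss function of the prediction at that input. It may use its identifier, its examples, the broadcast, the coins, and all earlier predictions at its own inputs. At each input, the trainer returns a minimizer of the sum of the attached losses, with a fixed tie-breaking rule. The prediction space is arbitrary.
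3. The output $h(x)$ is a function of $x$, the $T$ predictions at $x$, the broadcast and the coins.

Messages that the server broadcasts between runs can be moved into step 1. Hence Algorithm 1 with rounded thresholds is a local reduction whose number of bits does not depend on $N$.

**Theorem 8.** *Fix $\theta\le1/4$ and $\varepsilon\le1/72$. For every local reduction with $b(N)=o(N)$ and*
$$T\le\frac{\log(1/\theta)}{300\,\varepsilon},$$
*there is a population with at most three examples per device on which $E_\theta(h)>E_\theta^\star+\varepsilon$ with probability at least $1/2$.*

In this range, the optimal number of runs is therefore $\Theta(\log(1/\theta)/\varepsilon)$. The next result shows that the curvature term in $J_t$ cannot simply be dropped.

**Proposition 9.** *Let $\theta\le1/2$, $j=\lfloor\log_2(1/\theta)\rfloor$ and $T\ge1$. There are a population, a convex class of classifiers, and an oracle that exactly minimizes any weighted average of the $E_k$, with the following property. Every convex combination of $T$ oracle answers has tail error at least $\frac13(T/j+2)^{-1/2}$ above the best in the class.*

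## 6 Related Work

Tail-sensitive federated objectives include those of Mohri et al. (2019), Li et al. (2020) and Laguel et al. (2020). Pillutla et al. (2021), Bai et al. (2026) and Rahimi and Kalogerias (2026) analyze gradient methods for such objectives. Their guarantees concern the training loss and count gradient or communication rounds. Ours count complete training runs and also cover the misclassification error.

Hu et al. (2018) studied robust classification under reweighting of individual examples. Song et al. (2026) study surrogate consistency under demographic parity and related criteria. Oren et al. (2019) observed that robust training concentrates on groups of high entropy, and subtracted a baseline to compensate.

Our calibration proofs use the duality between robust decisions and maximum entropy (Grünwald and Dawid, 2004). Conditions close to (1) arise in quantizer design (Nguyen et al., 2009; Duchi et al., 2018) and in the theory of embeddings (Finocchiaro et al., 2019). Theorem 2 shows that (1) is exactly what superquantile consistency requires.

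The standard reductions from robust or fair learning to weighted learning use multiplicative weights and order $\varepsilon^{-2}$ calls (Chen et al., 2017; Agarwal et al., 2018; Zhai et al., 2021). They need only a linear oracle over a base class, whereas we need a convex oracle over a convex class. Proposition 9 is a superquantile version of the sparsity barrier of Klein and Young (2015). Updating weights with true errors while training on a surrogate appears in Cotter et al. (2019).

A fixed quadratic regularizer gives rates of order $1/\varepsilon$, but with factors polynomial in the problem size (Nesterov, 2005; Bienstock and Iyengar, 2006). The idea of weighting the regularizer by the dual variable is due to Sherman (2017). With binary labels, unrestricted classifiers and the worst-device objective, our problem is a box-simplex game. For such games $O(\log N/\varepsilon)$ iterations were known (Jambulapati and Tian, 2023). Chen, Graur and Sidford (2025) use related ideas for flows.

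Theorem 5 combines Sherman's idea with optimistic updates (Rakhlin and Sridharan, 2013). It covers arbitrary convex classes, nonlinear losses and arbitrary convex sets of mixtures, with one inexact training run per iteration. The symmetry argument in Theorem 8 follows the tradition of lower bounds for local algorithms (Linial, 1992; Floréen et al., 2008).

## 7 Conclusions

Calibration for the average error does not carry over to the tail error, except for surrogates satisfying (1). Curved losses such as cross-entropy can still reach the optimal tail when the errors drive the device weights. For $\theta\le1/4$, they do so in the optimal number of runs among local reductions.

Our guarantees concern randomized classifiers, convex or unrestricted model classes, and full participation. We do not bound the communication inside a training run, and we report no experiments.

## Appendix A. Calibration: Proofs

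We use two facts throughout.

First, since $\mathcal X$ is infinite, two distributions can be moved onto disjoint sets of inputs. The quantities $F$, $E$, $H$ and err are affine under mixtures of such distributions. Hence $A$ and $B$ are concave and nondecreasing, and the set
$$\Gamma=\{(\operatorname{err}(q),H(q)):q\text{ a distribution}\}\subset\mathbb R^2$$
is convex.

Second, the finite vectors that dominate $(F_k(g))_k$ for some $g$ form a convex set. Since $\mathcal P_\theta$ is compact and convex, the minimax theorem gives the equality in
$$F_\theta^\star=\max_{\pi\in\mathcal P_\theta}H(p_\pi),\qquad \operatorname{err}(p_\pi)\le E_\theta^\star\quad(\pi\in\mathcal P_\theta). \tag{2}$$
The inequality follows from $E(h;p_\pi)\le E_\theta(h)$.

### A.1 Proof of Theorem 2

**Sufficiency.** Assume (1) and fix a score $u$. With $z$ and $p$ ranging over probability vectors, the minimax theorem gives
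$$\min_z\max_p\sum_yp_y\big[b+c(1-z_y)-\ell(u,y)\big]=\max_p\Big[H(p)-\sum_yp_y\ell(u,y)\Big]\le0 .$$
Let $d(u)$ be a minimizing $z$. Then $b+cE_k(d\circ g)\le F_k(g)$ for every $k$, so $b+cE_\theta(d\circ g)\le F_\theta(g)$. By (1) and (2), $F_\theta^\star\le b+cE_\theta^\star$. Subtracting gives the stated bound.

**Necessity.** Let $(\ell,d)$ be consistent. We claim that no two distributions satisfy
$$H(q)>H(q'),\qquad \operatorname{err}(q)<\operatorname{err}(q'). \tag{3}$$
Suppose they do, and place them on disjoint inputs, leaving an input $x_0$ unused. Choose a score $u_0$ and a label $y_0$ with $d_{y_0}(u_0)\le1/2$. Take $\gamma>0$ so small that
$$(1-\gamma)H(q')+\gamma\ell(u_0,y_0)<H(q),\qquad(1-\gamma)\operatorname{err}(q')>\operatorname{err}(q).$$
Consider the two devices $q_1=q$ and $q_2=(1-\gamma)q'+\gamma\delta_{(x_0,y_0)}$, with weights $\theta$ and $1-\theta$. Since $(1,0)\in\mathcal P_\theta$, we have $F^\star_\theta\ge H(q)$.

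Let $g_n(x_0)=u_0$, and let $g_n$ approach the Bayes risks of $q$ and $q'$ elsewhere. The larger of the two device losses tends to $H(q)$, so $F_\theta(g_n)\to F_\theta^\star$.

One classifier attains both Bayes errors, so $E_\theta^\star=S_\theta(\operatorname{err}(q_1),\operatorname{err}(q_2))$. The second entry is the larger, so the maximizing mixture has $\pi_2\ge1-\theta$. The errors of $d\circ g_n$ are at least $\operatorname{err}(q_1)$ and $\operatorname{err}(q_2)+\gamma/2$. Thus
$$E_\theta(d\circ g_n)\ge E_\theta^\star+(1-\theta)\gamma/2,$$
which contradicts consistency.

Since (3) is impossible, the convex set $\Gamma$ has empty interior and lies on a line. The Bayes error is not constant, so this line is $H=b+c\operatorname{err}$. Excluding (3) also gives $c\ge0$.

If $c=0$, then $\inf_u\max_y\ell(u,y)=\max_pH(p)=b$. Constant models then approach the Bayes risk on every distribution. Take a single device with two equally likely inputs that carry different deterministic labels. Constant models have error at least $1/2$, while the optimum is $0$. Hence $c>0$. ∎

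### A.2 Proof of Proposition 3

By (2), $F_\theta^\star\le B(e)$. For each $\pi\in\mathcal P_\theta$ we therefore have $F(g;p_\pi)\le B(e)+\delta$, and so $E(d\circ g;p_\pi)\le A(B(e)+\delta)$. Maximizing over $\pi$ gives the upper bound.

Now let $\theta\le1/2$ and $0<\gamma<\delta$. Choose $q_1$ with $\operatorname{err}(q_1)\le e$ and $H(q_1)\ge B(e)-\gamma$. On disjoint inputs, choose $q_2$ and $g$ with
$$F(g;q_2)\le B(e)+\delta-\gamma,\qquad E(d\circ g;q_2)\ge A(B(e)+\delta-\gamma)-\gamma .$$
Split each input of $q_2$ into one copy per label, keeping its score. This preserves both quantities and makes $\operatorname{err}(q_2)=0$. Extend $g$ so that $F(g;q_1)\le H(q_1)+\delta$.

Give the two devices weight $1/2$ each, so that $S_\theta$ is the maximum. Then $E_\theta^\star\le e$ and $F_\theta(g)\le H(q_1)+\delta\le F_\theta^\star+\delta$. The concave function $A$ is finite, hence continuous, on $(B(e),\infty)$. Letting $\gamma\to0$ completes the proof. ∎

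### A.3 Proof of Theorem 4

**Part (a).** If the argmax is wrong, the true label has probability at most $1/2$. Hence $A(t)\le t/\log2$. Fano's inequality gives $B(e)\le\varphi(e)\log2$. Now apply Proposition 3.

**A common construction.** Measure losses in bits. Take $v,c\in(0,1)$, $\rho\in(1/2,1)$ and $0\le e'<1-1/K$. Let $p$ give probability $1-e'$ to label 1 and $e'/(K-1)$ to each other label. The inputs are $x_1,\dots,x_K,x',x''$, and labels are added modulo $K$.

- There are $K$ *majority* devices, each of weight $(1-\theta)/K$. Device $j$ puts mass $(1-c)p_{i+j}$ on $(x_i,i+j)$ for each $i$, and mass $c$ on $(x',1)$.
- One *minority* device has weight $\theta$. It puts mass $v$ on $(x',2)$ and mass $1-v$ on $(x'',2)$.

Let $h^\circ$ predict 1 on every $x_i$ and 2 on $x'$ and $x''$. Its error is at most $c+e'$ on every device.

Let $\pi$ give weight $\beta$ to the minority and $(1-\beta)/K$ to each majority device, where
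$$\frac{(1-\beta)c}{\beta v}=\frac{\rho}{1-\rho}.$$
The posterior $P$ of $p_\pi$ is $p$ at each $x_i$, is $(\rho,1-\rho,0,\dots,0)$ at $x'$, and is a point mass at $x''$. We will choose $e'$ so that
$$(1-c)\varphi(e')+c\log_2\frac1\rho=v\log_2\frac1{1-\rho}. \tag{4}$$
Under (4), $P$ has the same loss $\bar F$ on every device. Approximating $P$ by finite logits gives $F^\star_{\theta'}\le\bar F$ at every level.

If $\pi\in\mathcal P_{\theta'}$, a model $g$ with class probabilities $\widehat P$ satisfies
$$F_{\theta'}(g)\ge F(g;p_\pi)=\bar F+\frac1{\log 2}\sum_xp_\pi(x)\,\mathrm{KL}\big(P(x)\|\widehat P(x)\big).$$
Accurate minimizers of $F_{\theta'}$ therefore predict 1 at $x'$. Their error on the minority, and hence their $E_\theta$, is at least $v$.

**Part (b).** We may assume $v>0$. Choose $\rho>1/2$ so that the right side of (4) is below $\varphi(e)$. For small $c$, the left side is smaller than the right side at $e'=0$ and larger at $e'=e-c$. So (4) has a solution with $c+e'\le e$.

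Since $\theta\le1/2$, we have $\pi\in\mathcal P_\theta$. For small $c$ we also have $(1-\theta)c<\theta v$. Then $h^\circ$ is the unique Bayes classifier of $p_\alpha$ on these inputs, and accurate minimizers of the FedAvg objective decode to it.

**Part (c).** Take
$$\rho=\tfrac23,\qquad v=\tfrac18\min\{e/\theta,\varphi(e),1\},\qquad c=\frac{2\theta v}{1-\theta}.$$
Then $\beta=\theta$, so $\pi=\alpha$ lies in every $\mathcal P_{\theta'}$. Also $c\le e/2$ and $c\le2v\le1/4$.

The right side of (4) is $v\log_23$. At $e'=0$, the left side is at most $2v\log_2(3/2)$, which is smaller. At $e'=e/2$, concavity of $\varphi$ shows that it is at least $\frac38\varphi(e)\ge3v$, which is larger. So (4) has a solution with $c+e'\le e$, and $h^\circ$ shows that $E^\star_\theta\le e$. ∎

## Appendix B. Algorithm: Convergence Proofs

Absolute values, maxima, square roots and inequalities of vectors are taken coordinatewise. Write $\|v\|_\pi^2=\sum_k\pi_kv_k^2$.

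**Lemma 10.** *In either case of Section 4, let $w,w'\in\mathcal W$ have midpoint $w''$, and put*
$$\Delta=\max\{|m(w)-m(w')|,\ \tfrac12|s(w)-s(w')|\}.$$
*Then*
$$m(w'')\le\frac{m(w)+m(w')}2,\qquad s(w'')\le\frac{s(w)+s(w')}2-\frac{\Delta^2}4 .$$

*Proof.* The first inequality is convexity. For the second, let $u,u'$ be the losses of $w,w'$ in the first case, and their prediction vectors in the second. In both cases $\|u\|,\|u'\|\le1$. Put $\lambda_k^2=\mathbb E_{q_k}\|u-u'\|^2$.

By Cauchy–Schwarz, $|m_k(w)-m_k(w')|\le\lambda_k$ and $|s_k(w)-s_k(w')|\le2\lambda_k$. So $\Delta_k\le\lambda_k$. Moreover,
$$s_k(w'')\le\mathbb E_{q_k}\Big\|\frac{u+u'}2\Big\|^2=\frac{s_k(w)+s_k(w')}2-\frac{\lambda_k^2}4 .$$
In the first case, the inequality uses $0\le f(w'';\xi)\le(u+u')/2$. In the second it is an equality. ∎

### B.1 Proof of Theorem 5

Set $m_{T+1}=m_T$ and $s_{T+1}=s_T$, and define
$$\Delta_t=\max\{|m_t-m_{t-1}|,\ \tfrac12|s_t-s_{t-1}|\}\in[0,1]^N .$$
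Put $r_t=\|\Delta_{t+1}\|_{\pi_t}$ for $1\le t\le T$, and $r_0=1$. Note that $r_T=0$. We bound
$$G=\sum_{t=1}^T\Big[\big\langle\pi_t,\ m_t-\tfrac12(s_{t+1}-s_t)\big\rangle+\tfrac14r_t^2\Big]$$
from above using the training steps, and from below using the filtering steps.

**Step 1: training.** Let $t<T$. The value of $J_t$ at the midpoint of $w_t$ and $w_{t+1}$ is at least $J_t(w_t)-\delta$. By Lemma 10,
$$J_t(w_t)-\delta\le\tfrac12J_t(w_t)+\tfrac12J_t(w_{t+1})-\tfrac18r_t^2 .$$
Rearranging gives
$$-\tfrac12\langle\pi_t,s_{t+1}-s_t\rangle+\tfrac14r_t^2\le\langle\Pi_t,m_{t+1}-m_t\rangle+2\delta .$$
The left side vanishes for $t=T$. Summation by parts gives
$$\sum_{t\le T}\langle\pi_t,m_t\rangle+\sum_{t<T}\langle\Pi_t,m_{t+1}-m_t\rangle=\langle\Pi_T,m_T\rangle\le J_T(w_T).$$
Since $\Pi_T/T\in\mathcal P$, every $w\in\mathcal W$ satisfies $J_T(w)\le T\,S_{\mathcal P}(m(w))+\frac12$. Therefore
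$$G\le T\,S_{\mathcal P}(m(w))+\tfrac12+2\delta T. \tag{5}$$

**Step 2: filtering.** Let
$$\Psi(y)=\max_{\pi\in\mathcal P}\{\langle\pi,y\rangle-44\,\mathrm{KL}(\pi\|\alpha)\},$$
with maximizer $\pi(y)$. This maximizer has full support, because $\alpha\in\mathcal P$ does. First-order optimality gives, for all $\pi\in\mathcal P$,
$$\langle\pi,y\rangle-44\,\mathrm{KL}(\pi\|\alpha)\le\Psi(y)-44\,\mathrm{KL}(\pi\|\pi(y))\le\Psi(y)-44\big\|\sqrt\pi-\sqrt{\pi(y)}\big\|_2^2 . \tag{6}$$
The last step is the standard bound of the squared Hellinger distance by the KL divergence.

For $0\le t\le T$, let $z_t=M_t-\frac12s_{t+1}$ and $\sigma_t=\pi(z_t)$. Set $a_0=0$, and for $t\ge1$ let
$$a_t=\|\sqrt{\sigma_t}-\sqrt{\pi_t}\|_2,\qquad b_t=\|\sqrt{\pi_t}-\sqrt{\sigma_{t-1}}\|_2,\qquad e_t=z_t-y_t .$$
Applying (6) with $(\pi,y)=(\sigma_t,y_t)$ and with $(\pi,y)=(\pi_t,z_{t-1})$ gives
$$\Psi(z_t)\le\Psi(y_t)+\langle\sigma_t,e_t\rangle-44a_t^2,\qquad \Psi(y_t)\le\Psi(z_{t-1})+\langle\pi_t,y_t-z_{t-1}\rangle-44b_t^2 .$$
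Adding these yields
$$\Psi(z_t)-\Psi(z_{t-1})\le\langle\pi_t,z_t-z_{t-1}\rangle+\langle\sigma_t-\pi_t,e_t\rangle-44(a_t^2+b_t^2). \tag{7}$$

We now bound the middle term. Since $e_t=m_t-m_{t-1}-\frac12(s_{t+1}-s_{t-1})$, we have $|e_t|\le2$ and $|e_t|\le2\Delta_t+\Delta_{t+1}$. For $t\ge2$, the bound $\Delta_t\le1$ gives
$$\|\Delta_t\|_{\pi_t}\le\|\Delta_t\|_{\pi_{t-1}}+\|\sqrt{\pi_t}-\sqrt{\pi_{t-1}}\|_2\le r_{t-1}+b_t+a_{t-1}.$$
The outer inequality also holds for $t=1$, because $r_0=1$.

Using the identity $\sigma-\pi=2\sqrt\pi(\sqrt\sigma-\sqrt\pi)+(\sqrt\sigma-\sqrt\pi)^2$, we obtain
$$\begin{aligned}\langle\sigma_t-\pi_t,e_t\rangle&\le2a_t\|e_t\|_{\pi_t}+2a_t^2\\&\le4a_t(r_{t-1}+b_t+a_{t-1})+2a_tr_t+2a_t^2\\&\le42a_t^2+2a_{t-1}^2+2b_t^2+\tfrac16r_{t-1}^2+\tfrac1{12}r_t^2 .\end{aligned}$$
The last line uses $4ar\le24a^2+r^2/6$, $2ar\le12a^2+r^2/12$ and $4ab\le2a^2+2b^2$.

Insert this in (7) and sum over $t$. The terms in $a_t$ and $b_t$ have a nonpositive sum. The terms in $r_t$ sum to at most $\frac16+\frac14\sum_{t\ge1}r_t^2$. Since $z_t-z_{t-1}=m_t-\frac12(s_{t+1}-s_t)$, we get
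$$\Psi(z_T)-\Psi(z_0)\le G+\tfrac16. \tag{8}$$

**Step 3: conclusion.** We have $\Psi(z_0)\le0$ because $z_0\le0$. Convexity gives $m(\bar w)\le M_T/T$, so
$$\Psi(z_T)\ge S_{\mathcal P}(M_T)-\tfrac12-44D\ge T\,S_{\mathcal P}(m(\bar w))-\tfrac12-44D .$$
Combining this with (5) and (8), and dividing by $T$, proves the bound. Finally, $\pi_k\le\alpha_k/\theta$ for all $k$ implies $\mathrm{KL}(\pi\|\alpha)\le\log(1/\theta)$. ∎

### B.2 Proof of Corollary 6

Fix $t$, let $\gamma=\varepsilon^3/(128T^2)$, and define
$$J'(h)=J_t(h)+\frac1{2\kappa}\langle\Pi_t,s(h)\rangle .$$
Then $0\le J'-J_t\le T/(2\kappa)=\varepsilon/8$.

Let $\nu(x)=\sum_k(\pi_{t,k}+\Pi_{t,k}/\kappa)\,q_k(x)$. This measure has total mass at most 2 and is proportional to the input marginal of $\mu_t$. Let $P$ be the posterior of $\mu_t$. Because the entries of $h(x)$ sum to one, the uniform labels contribute only a constant, and
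$$J'(h)=\text{const}+\sum_x\nu(x)\Big[\tfrac12\|h(x)\|_2^2-\kappa\langle P(x),h(x)\rangle\Big].$$

Write $\phi_u(z)=\frac12\|z\|_2^2-\langle u,z\rangle$. The point $\hat z=\operatorname{proj}(\hat u)$ minimizes $\phi_{\hat u}$ on the simplex. By strong convexity, every $z$ in the simplex satisfies
$$\phi_u(\hat z)-\phi_u(z)\le\langle u-\hat u,z-\hat z\rangle-\tfrac12\|z-\hat z\|_2^2\le\tfrac12\|u-\hat u\|_2^2 .$$
For probability vectors, $\|P-\widehat P\|_2^2\le\frac12\|P-\widehat P\|_1^2\le\mathrm{KL}(P\|\widehat P)$, the last step being Pinsker's inequality. The excess cross-entropy is the average of this divergence under $\mu_t$.

Taking $u=\kappa P(x)$ and $\hat u=\kappa\widehat P_t(x)$ thus gives $J'(w_t)-\inf J'\le\kappa^2\gamma=\varepsilon/8$. So $w_t$ is an $(\varepsilon/4)$-minimizer of $J_t$. Theorem 5 bounds the excess tail error by $\varepsilon/2+\varepsilon/2$. ∎

## Appendix C. Lower Bounds: Proofs

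### C.1 Proof of Theorem 8

**The population.** Let $L$ be the largest odd integer at most $1/(24\varepsilon)$. Then $L\ge3$ and $L\ge1/(40\varepsilon)$. Let $R\ge1$ be the largest integer with $3\cdot2^R-2\le1/\theta$. Then $1/\theta<12^R$, and the hypothesis on $T$ gives
$$T\le RL/3\le(R-1)L+(L-1)/2. \tag{9}$$

Take the ball of radius $R$ around a root in the 3-regular tree, and replace every edge by a path of $L$ edges. Each vertex is a device. Each edge is an input, held by its two endpoints with opposite labels. Each leaf also holds two private examples.

The population consists of $n$ disjoint copies of this tree. Each copy has its own block of device identifiers and input names, assigned by uniformly random bijections. A fair coin for each edge decides which endpoint holds which label. All these choices are independent.

**A good classifier.** On the $j$-th edge of each path, counted from the root side, predict the label of the endpoint nearer the root with probability $(1+z_j)/2$, where
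$$z_j=\frac23+\frac{j-1}{3L}.$$
Predict private examples correctly. A device inside a path has error $\frac12-\frac14(z_{j+1}-z_j)=\frac12-\frac1{12L}$. A device of degree three has error at most $4/9$, and a leaf has error at most $1/3$. Hence
$$E_\theta^\star\le\frac12-\frac1{12L}\le\frac12-2\varepsilon .$$

**The core.** The *core* of a copy consists of the devices within distance $(L-1)/2$ of its root. It holds $3L$ examples. The whole copy holds
$$6L(2^R-1)+3\cdot2^R\le3L(3\cdot2^R-2)$$
examples. So the cores together have weight at least $\theta$, and $E_\theta(h)$ is at least the average error of $h$ over their examples.

**Symmetry.** Fix the coins of the reduction, and run it with a fixed string in place of the broadcast. By induction on $t$, the prediction at an edge in run $t$ depends only on the identifiers and examples of devices within distance $t-1$ of its endpoints.

An edge inside a core contributes two examples whose errors sum to 1. The three remaining examples of the core lie on the middle edges of the paths leaving the root.

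Consider one such edge $x$. By (9), no leaf is within distance $T-1$ of its endpoints. This neighborhood therefore has a reflection that exchanges the two endpoints. The reflection preserves the joint law of the identifiers, names and labels in the neighborhood. It also preserves $h(x)$, which depends only on the unordered collection of identifiers with their examples. But it exchanges the two labels at $x$. So the expected error of the core endpoint on $x$ is exactly $1/2$.

**Removing the broadcast.** For fixed coins and a fixed string, the average errors on the $n$ cores are independent variables in $[0,1]$ with mean $1/2$. By Hoeffding's inequality, their mean is at most $\frac12-\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$. A union bound over all broadcast strings gives
$$\mathbb P\big(E_\theta(h)\le E_\theta^\star+\varepsilon\big)\le2^{b(N)}e^{-2n\varepsilon^2}.$$
Since $N$ is a fixed multiple of $n$ and $b(N)=o(N)$, this is below $1/2$ for large $n$. The bound persists after averaging over the coins, so it holds for some fixed population. ∎

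### C.2 Proof of Proposition 9

Take one device for each $\sigma\in\{0,1\}^n$, with equal weights. Device $\sigma$ holds a single example with an input of its own. For $i\in[n]$, let $h_i$ be a deterministic classifier that errs on device $\sigma$ exactly when $\sigma_i=1$. The class is the convex hull of the $h_i$. A linear objective is minimized at some $h_i$, and the oracle always returns such a minimizer.

The uniform mixture of all the $h_i$ has tail error at most $\frac12+\frac1{2\theta\sqrt n}$.

Let $r$ be the least odd integer with $r\ge T/j$, so that $r\le T/j+2$, and take $n\ge jr$. A combination of $T$ answers is supported on some set of $jr$ classifiers. By convexity and symmetry of $E_\theta$, its tail error is at least that of their uniform mixture.

Split these $jr$ indices into $j$ blocks of size $r$. The devices with a majority of ones in every block have total weight $2^{-j}\ge\theta$. On these devices, the uniform mixture has mean error
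$$\frac12+\frac1{2r}\,\mathbb E\Big|\sum_{i=1}^r\epsilon_i\Big|\ge\frac12+\frac1{\sqrt{8r}},$$
where the $\epsilon_i$ are independent uniform signs and we used Khintchine's inequality. Since $1/\sqrt8>1/3$, taking $n$ large proves the claim. ∎
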